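# How Far Separately Ignorable Covariates Can Narrow the Stratified Bounds on Probabilities of Causation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kuroki and Cai (2006) bounded the probabilities of causation by stratifying on a covariate. We study how far their bounds can be from sharp when each of several discrete covariates is ignorable and nothing is assumed about their combination. Exposure and outcome are binary, and the observational distribution is known. We focus on data in which all exposure and outcome probabilities given the covariates are within $\varepsilon$ of $1/2$. Every stratified bound on the probability of necessity ($PN$) then contains $[4\varepsilon,1-4\varepsilon]$.

Under strong ignorability, two covariates with three and five levels can confine $PN$ to an arbitrarily short interval around any prescribed value, however small $\varepsilon$ is. If one of the two is binary, the gain is only $O(\varepsilon)$. Under weak ignorability, the least possible width for two covariates with $d$ levels is $\exp\{-\Theta(\varepsilon+d\varepsilon^2)\}$. Three weakly ignorable covariates can identify $PN$ exactly, and the least number of levels that permits this is $\Theta(\log(1/\varepsilon))$.

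## 1 Introduction

Courts and epidemiologists often need to know whether a person who was exposed and fell ill would have stayed well without the exposure. Pearl (2000) formalized such questions through the probabilities of necessity ($PN$), of sufficiency ($PS$), and of both ($PNS$). These are rarely identified, and Tian and Pearl (2000) gave sharp bounds for them.

Kuroki and Cai (2006, 2011) narrowed the bounds by averaging over the strata of a covariate. Related covariate bounds appear in Dawid et al. (2017), Mueller et al. (2022), Shu et al. (2026) and Deja (2026). Sani et al. (2023) and Xie and Li (2026) combine partial information about several variables, and general optimization methods compute sharp bounds for a given table (Duarte et al., 2024). Shingaki and Kuroki (2021) obtain identification from proxy covariates under further independence and rank conditions.

Kuroki and Cai (2006) also considered two covariate sets $S$ and $T$ that are both ignorable, and compared the variances of point estimators based on $S$, on $T$ and on both. The same choice arises for bounds. Stratified bounds are sharp when just one set is assumed ignorable. With two, we can intersect the two intervals, but stratifying on $(S,T)$ may be invalid. Equivalence of adjustment sets has been studied for average effects (Pearl and Paz, 2014). To our knowledge, it has not been determined how much a second ignorability condition can reveal about probabilities of causation.

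We study this question where stratification is least useful. Of the six diagrams of Kuroki and Cai, the one that gives no improvement has a covariate unrelated to exposure and outcome. We show that arbitrarily close to this case, the sharp bounds can shrink to nearly a point while all stratified bounds stay nearly vacuous. We also prove limits on this effect. They depend on whether ignorability concerns the two potential outcomes jointly or one at a time, a distinction that has no effect on the bounds for a single covariate.

The main idea is that each ignorable covariate supplies one margin of the unobserved table of counterfactual outcomes. Recovering a table from its margins is the subject of discrete tomography. From that field we borrow additive certificates of uniqueness (Fishburn et al., 1991). Instability with three or more margins is also known there (Alpers and Gritzmann, 2006). Here the margins cannot be chosen freely, since they must come from a nearly uninformative observed table, and strong ignorability links the exposed and unexposed tables.

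Section 2 fixes notation. Section 3 gives the bounds, their limits and the main construction. Section 4 gives an example generated by a causal diagram, and Section 5 concludes. The longer proofs are in the Appendix.

## 2 Preliminary

Let $X,Y\in\{0,1\}$ be the exposure and the outcome, with potential outcomes $Y_0,Y_1$ and $Y=Y_X$. We call $(Y_0,Y_1)$ the *type* of a subject. Then

$$PN=P(Y_0=0\mid X=1,Y=1),\qquad PS=P(Y_1=1\mid X=0,Y=0),$$

$$PNS=P(Y_0=0,Y_1=1)=P(X=1,Y=1)\,PN+P(X=0,Y=0)\,PS.$$

Let $Z=(S_1,\dots,S_k)$ consist of covariates with finitely many levels. For $k=2$ we write $Z=(S,T)$. A *cell* is a value $z$ of positive probability. A *stratum* $\sigma$ is the set of cells in which one covariate takes one given value. The *data* are the distribution of $(X,Y,Z)$. Put

$$e(z)=P(X=1\mid z),\qquad m_x(z)=P(Y=1\mid X=x,z),\qquad p(z)=P(z\mid X=1),$$

with the same notation for strata. We assume $0<e(z)<1$ in every cell and $P(X=x,Y=y)>0$ for all $x,y$.

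We consider two assumptions.

- **Strong ignorability, or SITA** (Rosenbaum and Rubin, 1983): $X\perp\!\!\!\perp(Y_0,Y_1)\mid S_i$ for each $i$.
- **Weak ignorability** (Imbens, 2000): $X\perp\!\!\!\perp Y_x\mid S_i$ for each $i$ and each $x$.

Neither is imposed given the whole of $Z$. A *completion* is a distribution of $(X,Z,Y_0,Y_1)$ that reproduces the data and satisfies the chosen assumption. The data are *compatible* if a completion exists. For fixed data both assumptions are linear constraints, so the values of $PN$ over all completions form a closed interval, the *sharp bounds*.

For an ignorable function $V$ of $Z$, the bounds of Kuroki and Cai are

$$\frac{\sum_v p(v)\max\{0,\,m_1(v)-m_0(v)\}}{P(Y=1\mid X=1)}\le PN\le\frac{\sum_v p(v)\min\{m_1(v),\,1-m_0(v)\}}{P(Y=1\mid X=1)}.\tag{1}$$

Throughout, $0<\varepsilon\le1/10$. A cell is *$\varepsilon$-flat* if $e(z)$, $m_0(z)$ and $m_1(z)$ all lie in $[\frac12-\varepsilon,\frac12+\varepsilon]$. The data are $\varepsilon$-flat if every cell is. Since $(1-2\varepsilon)/(1+2\varepsilon)\ge1-4\varepsilon$, the interval (1) then contains $[4\varepsilon,1-4\varepsilon]$ for every $V$, including $V=Z$.

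## 3 Bounds based on several ignorable covariates

### 3.1 Formulation

Let $f(z)=P(Y_0=1\mid X=1,z)$. Weak ignorability of $Y_0$ says exactly that

$$\sum_{z\in\sigma}p(z)f(z)=p(\sigma)m_0(\sigma)\quad\text{for every stratum }\sigma.\tag{2}$$

A symmetric system governs $Y_1$ among the unexposed. For $k=2$, regard the strata as the vertices of a bipartite graph and the cells as its edges. If this graph is a tree, each system has at most one solution, as is seen by removing leaves one at a time.

**Proposition 1.** *For two covariates and data compatible with weak ignorability, put*

$$H=a(S)\{1-m_0(S)\}+b(T)\{1-m_0(T)\}.$$

*The sharp lower and upper bounds on $P(Y=1\mid X=1)\,PN$ are*

$$\max_{a,b}E\big[H-(a(S)+b(T)-Y)_+\mid X=1\big],\qquad \min_{a,b}E\big[H+(Y-a(S)-b(T))_+\mid X=1\big],$$

*where $a$ and $b$ range over integer-valued functions.*

*Proof.* The unknowns $P(Y_0=0,Y=y,z\mid X=1)$ lie in $[0,P(Y=y,z\mid X=1)]$. By (2), their sum over $\sigma$ is $p(\sigma)\{1-m_0(\sigma)\}$, and they have no other constraint. We optimize the sum of those with $y=1$. The displayed expressions are the duals of these two linear programs. A bipartite incidence matrix is totally unimodular and the costs are integers, so the duals have integer optimal solutions (Schrijver, 1986). ∎

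Restricting to $b=0$ and $a(s)\in\{0,1\}$ gives (1) with $V=S$. Bounds for $PS$ follow by symmetry. Under weak ignorability $PN$ and $PS$ vary independently, so the sharp bounds for $PNS$ follow as well.

### 3.2 Limits under weak ignorability

Let $w_k(d,\varepsilon)$ be the infimum of the width of the sharp bounds on $PN$ under weak ignorability. The infimum is over compatible $\varepsilon$-flat data with $k$ covariates of at most $d$ levels each.

The relevant measure of disagreement between the separate and joint stratifications is

$$\lambda=\max_\sigma\big|E[m_0(Z)\mid X=1,\sigma]-m_0(\sigma)\big|=\max_\sigma\frac{|\mathrm{Cov}(e(Z),m_0(Z)\mid\sigma)|}{e(\sigma)\{1-e(\sigma)\}}.\tag{3}$$

It vanishes when both $X\perp\!\!\!\perp S\mid T$ and $Y\perp\!\!\!\perp T\mid X,S$ hold, which is the situation in Fig. 2 of Kuroki and Cai (2006). For $\varepsilon$-flat data, $\lambda\le\varepsilon^2/(\frac14-\varepsilon^2)\le4.2\,\varepsilon^2$.

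**Theorem 1 (two covariates).**

*(a) Let the data be compatible with weak ignorability for two covariates, one of which has at most $d$ levels. Suppose that $m_0(z),m_1(z)\in[\kappa,1-\kappa]$ in every cell and that $2\lambda<\kappa$. Then the sharp bounds on $PN$ under weak ignorability have width at least*

$$\frac{\kappa}{P(Y=1\mid X=1)}\Big(1-\frac{2\lambda}{\kappa}\Big)^{2d}.$$

*(b) There are absolute constants $c,C>0$ such that, for all $d\ge1$,*

$$\exp\{-C(\varepsilon+d\varepsilon^2)\}\le w_2(d,\varepsilon)\le\exp\{-c(\varepsilon+d\varepsilon^2)\}.$$

So two weakly ignorable covariates never identify $PN$ from flat data. They can halve the width, but for small $\varepsilon$ each needs on the order of $\varepsilon^{-2}$ levels to do so. A third covariate changes both conclusions.

**Theorem 2 (three or more covariates).** *Let $k\ge3$. Then $w_k(d,\varepsilon)\ge1-4\varepsilon-10\,d\,k^{2+kd/2}\varepsilon^2$. If $d\ge4\log_2(1/\varepsilon)+8$, there are compatible $\varepsilon$-flat data with at most $d$ levels per covariate for which weak ignorability identifies $PN$ exactly.*

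For fixed $k$, the width is therefore $1-O(\varepsilon)$ when $d\le\log(1/\varepsilon)/(k\log k)$, and it can be zero when $d$ is larger by a constant factor. The examples for Theorems 1 and 2 are also compatible with SITA.

### 3.3 Identification under strong ignorability

Under SITA, the number of levels need not grow at all.

**Theorem 3.** *Let $\pi$ be any distribution on the four types, and let $0<\delta<1/2$.*

*(a) There are SITA-compatible data in which $S$ has three levels, $T$ has five, one cell has probability at least $1-\delta$, and all other cells are $\varepsilon$-flat. In the large cell, every SITA completion has type distribution $\pi$ among both the exposed and the unexposed.*

*(b) For every $v\in[0,1]$ there are such data, $\varepsilon$-flat in every cell, for which SITA implies*

$$|PN-v|\le\delta,\qquad|PS-v|\le\delta,\qquad|PNS-v/2|\le\delta.$$

*For the same data, the sharp bounds on $PN$ under weak ignorability contain $[\delta,1-\delta]$.*

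*Proof.* Let $S\in\{*,0,1\}$ and $T\in\{*,a_0,b_0,a_1,b_1\}$. Put $L=1/\varepsilon$ and $K=1/\varepsilon^2$, and let $N\ge1$. Table 1 gives the unnormalized mass of each type $r=(y_0,y_1)$ in seven cells.

**Table 1: The construction ($j=0,1$)**

| Cell $(S,T)$ | Exposed | Unexposed |
|---|---|---|
| $(*,*)$ | $(N-\varepsilon)\pi(r)$ | $N\pi(r)$ |
| $(j,*)$ | $\{\frac14+\varepsilon\pi(r)\}\mathbf 1\{y_0=j\}$ | $\frac14\mathbf 1\{y_1=j\}$ |
| $(j,a_j)$ | $(K+L)/4$ | $K/4$ |
| $(j,b_j)$ | $K\rho_j(r)$ | $(K+L+\mu_j)\rho_j(r)$ |

Here $D_j(r)$ is the exposed entry minus the unexposed entry in cell $(j,*)$, and

$$\mu_j=\sum_rD_j(r)\in[0,\varepsilon],\qquad\rho_j(r)=\frac{L/4+D_j(r)}{L+\mu_j}.$$

Since $D_j(r)\ge-1/4$, each $\rho_j$ is a probability distribution.

*SITA holds.* Each of the strata $S=*$, $T=a_j$ and $T=b_j$ is a single cell whose two entries are proportional. In the stratum $T=*$, both columns sum to $N\pi(r)+\frac14$. In the stratum $S=j$, the column sums differ by $D_j(r)+L/4-(L+\mu_j)\rho_j(r)=0$.

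*Flatness.* In every cell the exposed and unexposed totals differ by at most $\varepsilon$ times their sum, so $|e(z)-\frac12|\le\varepsilon$. In $(j,*)$ we have $m_0=\frac12$. The exposed masses with $Y=1$ and $Y=0$ there differ by at most $\varepsilon$ and sum to at least $\frac12$, so $|m_1-\frac12|\le\varepsilon$. In $(j,a_j)$ we have $m_0=m_1=\frac12$. In $(j,b_j)$,

$$|m_x-\tfrac12|\le\frac{\sum_r|D_j(r)|}{2L}\le\frac{1+\varepsilon}{2L}\le\varepsilon.$$

*Identification.* The seven cells form a tree. Hence, in any completion, the unobserved potential outcome equals $j$ throughout cell $(j,*)$. The other potential outcome is observed, so the type masses in these two cells are those of Table 1.

By SITA for $S$, the cell $(*,*)$ has a single type distribution $\pi'$ for the exposed and the unexposed. The stratum $T=*$ has exposure probability $\frac12$, so SITA for $T$ gives

$$(N-\varepsilon)\pi'(r)+\tfrac14+\varepsilon\pi(r)=N\pi'(r)+\tfrac14.$$

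Thus $\pi'=\pi$. Taking $N$ large proves (a).

For (b), take $\pi(0,1)=\pi(1,0)=v/2$ and $\pi(0,0)=\pi(1,1)=(1-v)/2$. The large cell is then flat, and within it $PN=PS=v$ and $PNS=v/2$. Its probability given any value of $(X,Y)$ tends to one as $N\to\infty$. Weak ignorability, on the other hand, is preserved when the type distribution in this cell is replaced by any other with the same margins. Its conditional $PN$ then ranges over $[0,1]$. ∎

The equation for $\pi'$ is a collapsibility argument in the tradition of Simpson (1951). The four cells in the last two rows force the types in the cells $(j,*)$ to be known, although no cell shows an appreciable association.

Empty cells are not essential to the SITA conclusion of (b). Build the example with $\varepsilon/3$, and mix in a small amount of the distribution $P(x)P(s\mid x)P(t\mid x)$ with an independent uniform type. Both components have the same $(X,S)$ and $(X,T)$ margins, so SITA is preserved. The added component is $\varepsilon$-flat, because its exposure log-odds are a signed sum of three log-odds from $\varepsilon/3$-flat data and $\tanh$ is subadditive on $[0,\infty)$. As the mixing weight tends to zero, every limit of completions is a completion of the original data. By compactness, the three inequalities persist with $2\delta$ in place of $\delta$.

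The three levels of $S$ cannot be reduced to two, however many levels $T$ has.

**Theorem 4.** *There is an absolute constant $C$ with the following property. If $S$ is binary and the data are $\varepsilon$-flat and compatible with SITA for $S$ and for $T$, then the sharp SITA bounds on $PN$ contain $[C\varepsilon,1-C\varepsilon]$.*

## 4 Example

The constructions above use exact numerical cancellations. The gap between the two assumptions also appears when ignorability follows from a diagram, although the following data are not flat. Consider an M-structure with two colliders,

$$X\leftarrow U_1\to S\leftarrow U\to T\leftarrow U_2\to Y,\qquad X\to Y.$$

Each of $S$ and $T$ satisfies the back-door criterion, and their union does not.

Let $X=U_1$ be a fair coin. Let $U_2$ be the type, with the distribution $\pi$ used for Theorem 3(b) and $v=0.6$. Let $U$ be binary with $P(U=1)=0.01$. If $U=0$, set $(S,T)=(0,*)$. If $U=1$, let $T$ record the type, and let $S=1$ with probability $(1+X)/3$ and $S=0$ otherwise.

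In each stratum $T\ne*$ the outcome is constant given $X$, so ignorability reveals the type. Let $\pi'$ be the type distribution in $T=*$ under a SITA completion. In the stratum $S=0$, the exposed and unexposed type masses are proportional to

$$0.99\,\pi'+0.01\,\pi/3\qquad\text{and}\qquad0.99\,\pi'+0.02\,\pi/3.$$

These are proportional to each other only if $\pi'=\pi$. Weak ignorability fixes only the margins of $\pi'$. Table 2 shows the resulting bounds.

**Table 2: Bounds on $PN$**

| Method | Bounds |
|---|---|
| Equation (1) with $S$ | $[0,\,1]$ |
| Equation (1) with $T$ or with $(S,T)$ | $[0.006,\,0.996]$ |
| Sharp, weak ignorability for $S$ and for $T$ | $[0.006,\,0.996]$ |
| Sharp, SITA for $S$ and for $T$ | $\{0.6\}$ |

The covariate $S$ is useless for stratification. Its strong ignorability nevertheless settles whether causation is more probable than not.

## 5 Conclusion

When several covariates are ignorable, choosing the best stratification can lose almost all the available information about $PN$. For flat data, Theorems 1 and 2 give the order of the number of levels at which this becomes possible under weak ignorability. Theorems 3 and 4 settle the question for two covariates under SITA, except for tables of size $3\times3$, $3\times4$ and $4\times4$, which remain open.

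These results concern identification from the population distribution. The data of Theorem 3(b) for $v=0$ and $v=1$ differ only on cells of total probability at most $\delta$. Hence no estimator of the sharp SITA bounds is uniformly consistent, even over flat $3\times5$ tables. A narrow bound obtained from two SITA conditions may thus rest on rare cells, and on the part of the assumption that goes beyond weak ignorability.

## Appendix

### A. Lower bounds in Theorems 1 and 2

Let the data be compatible with weak ignorability, and let $f$ be any solution of (2) with values in $[0,1]$. Keep the unexposed part of some completion. Among the exposed in cell $z$, join the margins $f(z)$ and $m_1(z)$ in any way. The result is again a completion. By the Fréchet bounds, the width for $PN$ is therefore at least

$$\frac{\sum_zp(z)\min\{f(z),\,1-f(z),\,m_1(z),\,1-m_1(z)\}}{P(Y=1\mid X=1)}.\tag{4}$$

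Put $g(z)=p(z)\{f(z)-m_0(z)\}$. By (2) and (3),

$$\Big|\sum_{z\in\sigma}g(z)\Big|\le\lambda\,p(\sigma).\tag{5}$$

**Two covariates.** View $g(z)$ as a flow from the $S$-end of edge $z$ to its $T$-end, and orient each edge with $g(z)\ne0$ in the direction of its flow. Cancelling flow around a directed cycle preserves (2) and moves each affected $f(z)$ towards $m_0(z)$. We may thus assume that there is no directed cycle.

Define the height of a stratum as the length of the longest directed path ending there. Paths alternate between the two covariates, so heights are at most $2d$. The tail of every oriented edge has height at most $2d-1$.

Write $f(z)=\{1-\alpha(z)\}m_0(z)+\alpha(z)b(z)$ with $\alpha(z)\in[0,1]$ and $b(z)\in\{0,1\}$. Then

$$|g(z)|\ge\kappa\,\alpha(z)p(z),\qquad\min\{f(z),1-f(z)\}\ge\kappa\{1-\alpha(z)\}.$$

Let $W_{-1}=\sum_zp(z)\{1-\alpha(z)\}$. For $j\ge0$, obtain $W_j$ from $W_{j-1}$ by adding $p(z)\alpha(z)$ for every oriented edge whose tail has height $j$. Thus $W_{2d-1}=1$.

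Let $V_j$ be the set of strata of height at most $j$. No flow enters $V_j$, and every edge whose tail has height $j$ leaves it. An edge touching $V_j$ either carries no flow or has its tail in $V_j$. In both cases its whole mass is counted in $W_j$. By (5),

$$\kappa(W_j-W_{j-1})\le\text{flow out of }V_j\le\lambda\sum_{\sigma\in V_j}p(\sigma)\le2\lambda W_j.$$

Hence $W_{-1}\ge(1-2\lambda/\kappa)^{2d}$, and (4) gives Theorem 1(a). Taking $\kappa=\frac12-\varepsilon$ gives

$$w_2(d,\varepsilon)\ge(1-4\varepsilon)(1-21\varepsilon^2)^{2d},$$

which implies the lower bound in (b).

**Any number of covariates.** We use an error bound of the kind introduced by Hoffman (1952). Let $B$ be the stratum-by-cell incidence matrix. It has at most $kd$ rows and exactly $k$ ones in each column. The vector $(g,Bg)$ lies in the kernel of $[B\mid-I]$.

Every vector in a subspace is a sum of vectors of minimal support in that subspace, whose nonzero entries agree in sign with it (Rockafellar, 1969). By Cramer's rule and Hadamard's inequality, each summand here is proportional to an integer vector with at most $kd+1$ nonzero entries, each of absolute value at most $k^{kd/2}$.

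Discard the summands whose second block is zero, and let $g'$ be the first block of the remaining sum. Then $Bg'=Bg$, and each $g'(z)$ lies between $0$ and $g(z)$. So $f'=m_0+g'/p$ is a solution of (2) with values in $[0,1]$. Agreement of signs and (5) give

$$\sum_zp(z)|f'(z)-m_0(z)|=\|g'\|_1\le kd\,k^{kd/2}\|Bg\|_1\le d\,k^{2+kd/2}\lambda.$$

Substituting $f'$ in (4), with $\lambda\le5\varepsilon^2$, proves the inequality in Theorem 2. ∎

### B. Constructions for Theorems 1 and 2

We describe a cell by four numbers: its unnormalized exposed mass $p$, its unexposed mass $q$, and the means $\phi$ and $\theta$ of $2Y_0-1$ among the exposed and the unexposed. Let $Y_1$ be a fair coin independent of $(X,Z,Y_0)$. Then SITA holds exactly when every stratum satisfies

$$\frac{\sum p\phi}{\sum p}=\frac{\sum q\theta}{\sum q}.\tag{6}$$

A cell is flat when $|p/(p+q)-\frac12|\le\varepsilon$ and $|\theta|\le2\varepsilon$.

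The data determine $p$, $q$ and $\theta$ up to normalization, and the values of $\phi$ in any weakly ignorable completion satisfy (6). Since $m_1=\frac12$ in every cell, $P(z\mid X=1,Y=1)$ is proportional to $p$. So if (6) forces $\phi=\pm1$ in certain cells, the width for $PN$ is at most the share of exposed mass in the other cells.

**Two covariates.** Put

$$h=\frac{2-\varepsilon}{2+\varepsilon},\qquad\gamma=\frac{h}{1-\varepsilon}=\frac{2-\varepsilon}{2-\varepsilon-\varepsilon^2}\ge1+\frac{\varepsilon^2}{2}.$$

For $j=0,\dots,n-1$, list three cells with

$$(p,q,|\theta|)=\big(\gamma^j(1-\varepsilon),\,\gamma^j(1-\varepsilon),\,0\big),\quad\big(\gamma^j,\,\gamma^j,\,\varepsilon\big),\quad\big(\gamma^jh,\,\gamma^j,\,0\big).$$

Follow this list by its reversal, and make the $6n$ cells the consecutive edges of a path. Let $\phi$ alternate between $+1$ and $-1$ along the path, and give $\theta$ the sign of $\phi$.

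Each inner stratum consists of two adjacent cells. For the first and second cells of a triple, both sides of (6) equal $\pm\varepsilon/(2-\varepsilon)$. For the second and third, both equal $\pm\varepsilon/2$. In each case the sign is that of the second cell. Between triples and at the middle of the path, both sides are zero.

Each end stratum so far has one cell, with $p=q=1-\varepsilon$, $\theta=0$ and $\phi=\iota\in\{\pm1\}$. Attach two leaf edges to it, with $u=(1-\varepsilon)/(4\varepsilon^2)$ and

$$(p,q)=\big(u(1\pm\varepsilon),\,u(1\mp\varepsilon)\big),\qquad\phi=\theta=\mp\iota\varepsilon.$$

The leaf strata satisfy (6) because $\phi=\theta$. The end stratum has $\sum p=\sum q$, and

$$\sum p\phi=\iota(1-\varepsilon)-2\iota u\varepsilon^2=2\iota u\varepsilon^2=\sum q\theta.$$

All cells are flat, and the covariates have $3n+1$ and $3n+4$ levels. The graph is a tree, so $\phi$ is determined. The four leaf cells have exposed mass $4u\le\varepsilon^{-2}$. The path, on which $\phi=\pm1$, has exposed mass at least

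$$2\sum_{j<n}\gamma^j\ge4\varepsilon^{-2}\{(1+\varepsilon^2/2)^n-1\}.$$

The width is therefore at most $(1+\varepsilon^2/2)^{-n}$. For $d>12$ we may take $n=\lfloor(d-4)/3\rfloor\ge d/6$.

For every $d$, constant covariates with $e=\frac12$, $m_1=\frac12+\varepsilon$ and $m_0=\frac12-\varepsilon$ give width $(1-2\varepsilon)/(1+2\varepsilon)\le\exp(-4\varepsilon)$. This suffices for $d\le12$, where $d\varepsilon^2\le1.2\varepsilon$. For larger $d$, the better of the two examples gives the upper bound in Theorem 1(b). ∎

**Three covariates.** Let $n=\lceil2\log_2(1/\varepsilon)\rceil+2$ and $\tau=2^{1-n}\le\varepsilon^2/2$. Begin with the following cells, where $1\le i\le n$, all with $q=p$ and $\theta=0$.

| Cell | $p$ | $\phi$ |
|---|---|---|
| $(i,0,i)$ and $(0,i,i)$ | $2^{-i}$ | $+1$ |
| $(i,i,i+1)$ | $2^{-i}$ | $-1$ |
| $(0,0,1)$ | $1-2^{-n}$ | $-1$ |

Add a second copy, with primed levels and with $\phi$ negated. For the third covariate, identify level $n+1$ with $1'$, and level $(n+1)'$ with $1$. Each covariate has at most $2n+2\le4\log_2(1/\varepsilon)+8$ levels.

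Direct summation gives $\sum p\phi=0$ in every stratum except $S_3=1$ and $S_3=1'$. In these two, $\sum p=2$, and $\sum p\phi$ equals $\tau$ and $-\tau$ respectively.

Make the following two changes, and make them also in the primed copy with $\theta$ negated.

- In $(1,0,1)$, set $p=q=\frac12+\varepsilon$ and $\theta=\varepsilon/(\frac12+\varepsilon)$.
- In $(0,1,1)$, set $q=\frac12-\beta$, where $\beta=(2+\varepsilon)\tau/(\varepsilon+\tau)\le1.05\,\varepsilon$.

The strata $S_1=1$ and $S_2=0$ now have $\sum p=\sum q$ and $\sum p\phi=\sum q\theta=\varepsilon$. In $S_3=1$, equation (6) reads

$$\frac{\varepsilon+\tau}{2+\varepsilon}=\frac{\varepsilon}{2+\varepsilon-\beta},$$

which holds by the choice of $\beta$. Their primed counterparts are symmetric. In all remaining strata both sides of (6) vanish. All cells are flat.

To prove uniqueness, give level $i$ of $S_3$ the score $c_i=2^{n+1}+2-2^{i+1}$. Give level $i$ of $S_1$ and of $S_2$ the score $a_i=-(1+c_{i+1})/2$, for $0\le i\le n$. Give primed levels the opposite scores. This respects the identifications, since $c_{n+1}=-c_1$. We have

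$$a_i+a_0+c_i=1\quad(1\le i\le n),\qquad2a_i+c_{i+1}=-1\quad(0\le i\le n).$$

So in every cell, $\phi$ is the sum of the three scores.

Let $\phi'$ be any solution of (6) with $|\phi'|\le1$. The stratum sums of $p\phi'$ and $p\phi$ agree. Weighting them by the scores and adding gives $\sum p\phi\phi'=\sum p\phi^2=\sum p$. This forces $\phi'=\phi$, so $PN$ is identified. For $k>3$, repeat $S_1$. ∎

### C. Proof of Theorem 4

All implied constants are absolute. We may assume that $\varepsilon$ is below a small absolute constant, since otherwise the claim is empty for large $C$.

Put $\theta_x=2m_x-1$, so that $|\theta_x|\le2\varepsilon$. Describe a completion by

$$\phi_x(z)=E[2Y_{1-x}-1\mid X=x,z],\qquad\chi_x(z)=E[(2Y_0-1)(2Y_1-1)\mid X=x,z].$$

Given $X=x$ and $z$, the observed and unobserved signs equal $(i,j)\in\{\pm1\}^2$ with probability $(1+i\theta_x+j\phi_x+ij\chi_x)/4$. These numbers are nonnegative whenever

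$$|\phi_x(z)|+|\chi_x(z)|\le1-2\varepsilon.\tag{7}$$

SITA is equivalent to the following conditions in every stratum:

$$E[\phi_x(Z)\mid X=x,\sigma]=\theta_{1-x}(\sigma)\quad(x=0,1),\tag{8}$$

$$E[\chi_1(Z)\mid X=1,\sigma]=E[\chi_0(Z)\mid X=0,\sigma].\tag{9}$$

By (8), $PN=\frac12\{1-E[\chi_1(Z)\mid X=1]\}+O(\varepsilon)$. Fix $\iota=\pm1$, and write $\omega=1-\iota\chi_X(Z)\ge0$ and $\phi=\phi_X(Z)$. It suffices to find, for each $\iota$, a completion with $E\omega=O(\varepsilon)$.

For each $t$, let $j(t)$ be a most probable value of $S$ given $T=t$. Call the other cell in that stratum, if there is one, its *minority cell*. Define

$$\eta_t=\min_sP(s,t),\qquad\eta=\sum_t\eta_t,\qquad A_s=\sum_{t:\,j(t)=s}P(t)\,|e(t)-e(s)|,\qquad A=\min_sA_s.$$

If $\eta=0$, every $T$-stratum is a single cell, so (8) gives $|\phi|\le2\varepsilon$. The constant $\omega=4\varepsilon$ then works. Assume $\eta>0$.

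**Step 1: a small solution of (8).** Put

$$F_{x,s}=P(X=x,s)\,\theta_{1-x}(s)-\sum_tP(X=x,s,t)\,\theta_{1-x}(t).$$

Compatibility gives $F_{x,0}+F_{x,1}=0$. With $o=P(X=x\mid s)/P(X=1-x\mid s)$, we have

$$F_{x,s}=o\,E[\theta_{1-x}(Z);\,X=1-x,S=s]-E[\theta_{1-x}(T);\,X=x,S=s].$$

The events $\{S=s\}$ and $\{j(T)=s\}$ differ only on minority cells. Hence

$$F_{x,s}=\sum_{t:\,j(t)=s}\theta_{1-x}(t)\,\{o\,P(X=1-x,t)-P(X=x,t)\}+O(\varepsilon\eta).$$

The factor in braces has absolute value $P(t)|e(t)-e(s)|/P(X=1-x\mid s)$. Since $|F_{x,0}|=|F_{x,1}|$, both are $O(\varepsilon(\eta+A))$.

It follows that

$$\phi^*_x(s,t)=\theta_{1-x}(t)+\frac{F_{x,s}\,\eta_t}{\eta\,P(X=x,s,t)}$$

satisfies (8) for both covariates, and that

$$M:=2\varepsilon+\max|\phi^*|=O\big(\varepsilon(\eta+A)/\eta\big).\tag{10}$$

If $M\le1$, then $\phi^*$ and the constant $\omega=M$ satisfy (7)–(9). This finishes the proof when $A\le\eta$. Assume from now on that $A>\eta$.

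**Step 2: a starting completion.** Call $t$ *pure* if $\eta_t\le P(t)/50$. Let $\mathcal E$ consist of all minority cells and all cells of impure $T$-strata, so that $P(\mathcal E)\le50\eta$. There is a completion with

$$D:=E[\omega+|\phi|;\,\mathcal E]=O(\varepsilon A).\tag{11}$$

Indeed, if $M\le1$, the completion of Step 1 has $D\le100M\eta$. If $M>1$, any completion has $D\le150\eta\le150M\eta$. In both cases (10) gives (11).

We keep $\phi$ everywhere and $\omega$ on $\mathcal E$. We change $\omega$ only in the majority cell of each pure stratum.

**Step 3: the $T$-strata.** For pure $t$, flatness gives $P(\mathcal E\mid X=x,t)\le0.03$. Let

$$r_t=\max_xE[(\omega+|\phi|)\mathbf 1_{\mathcal E}\mid X=x,t].$$

Then $r_t\le0.09$ and $\sum_{t\text{ pure}}P(t)r_t\le2.5D$.

Let $K>4$ be a constant and let $\nu_0,\nu_1$ satisfy $|\nu_s|\le(K-4)\varepsilon$. They are fixed in Step 4. Choose $\omega$ in the majority cell so that, for both values of $x$,

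$$E[\omega\mid X=x,t]=b_t:=r_t+K\varepsilon+\nu_s\,\mathrm{sgn}\{e(t)-e(s)\},\qquad s=j(t).$$

Then (9) holds in all $T$-strata.

To check (7) in the majority cell, let $q\ge0.97$ be its probability given $X=x$ and $t$. By the choice of $\omega$ and by (8),

$$q\omega=b_t-E[\omega\mathbf 1_{\mathcal E}\mid X=x,t],\qquad q|\phi|\le2\varepsilon+E[|\phi|\mathbf 1_{\mathcal E}\mid X=x,t].$$

Thus $q(\omega-|\phi|)\ge b_t-r_t-2\varepsilon\ge2\varepsilon$. Also $\omega\le(0.09+2K\varepsilon)/0.97\le1$ for small $\varepsilon$. So (7) holds.

**Step 4: the two $S$-strata.** Condition (9) for $S=s$ is $E[(X-e(s))\,\omega;\,S=s]=0$. Let $\sum'$ denote summation over pure $t$ with $j(t)=s$. The union of these strata differs from $\{S=s\}$ only within $\mathcal E$. The condition therefore reads

$$\sum\nolimits'P(t)\{e(t)-e(s)\}\,b_t+R_s=0,\tag{12}$$

where $|R_s|\le D$ and $R_s$ does not depend on $K,\nu_0,\nu_1$.

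Since $E[X-e(s);\,S=s]=0$ and $|e(z)-e(s)|\le2\varepsilon$, we also have

$$\Big|\sum\nolimits'P(t)\{e(t)-e(s)\}\Big|\le100\,\varepsilon\eta.$$

The coefficient of $\nu_s$ in (12) is

$$\sum\nolimits'P(t)\,|e(t)-e(s)|\ge A_s-100\,\varepsilon\eta\ge A/2.$$

So (12) has a solution $\nu_s$, and by (11) it satisfies

$$|\nu_s|\le\frac2A\,(2D+100K\varepsilon^2\eta)\le C_1\varepsilon+200K\varepsilon^2,$$

where $C_1$ does not depend on $K$. Take $K=C_1+5$ and $\varepsilon\le1/(200K)$. Then $|\nu_s|\le(K-4)\varepsilon$, as Step 3 required.

We have obtained a SITA completion with $E\omega\le D+\sum_{t\text{ pure}}P(t)b_t=O(\varepsilon)$. The two choices of $\iota$ give $PN=O(\varepsilon)$ and $PN=1-O(\varepsilon)$, and convexity gives all values between them. ∎
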